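# A Phase Transition in the Sensitivity Analysis of Nonmonotone Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of data with several incomplete variables usually assume that values are missing at random (MAR). We ask how far the conclusions can move if each missingness pattern may violate MAR by an odds ratio of at most $\Lambda$. For one incomplete variable this is the marginal sensitivity model studied by Zhao, Small and Bhattacharya. When the observed data are compatible with missingness completely at random, we show that the worst case is governed by the spectral radius $\rho$ of an explicit matrix of pattern frequencies.

If $\rho<1$, the MAR analysis has relative error $O(\Lambda-1)$ as $\Lambda\to1$, uniformly over events and distributions, and we find the exact constant. For $\Lambda$ near 1, a linear program then gives bounds that are valid at $\Lambda$ and no wider than the sharp bounds at $\Lambda+O((\Lambda-1)^2)$.

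If $\rho\ge1$, then for every $\Lambda>1$ there are distributions under which the MAR analysis understates the probability of a rare event by an arbitrarily large factor. It is also NP-hard to compute a bound that is valid at $\Lambda$ and no wider than the sharp bound at a certain fixed $\Lambda_0>1$, however close $\Lambda$ is to 1. The positive results extend to general MAR fits under explicit sufficient conditions.

## 1. Introduction

Most surveys and cohort studies have missing values in several variables, and the sets of variables recorded for different subjects are rarely nested. Such data are called nonmonotone. Likelihood methods, multiple imputation and inverse probability weighting (IPW) usually handle them under the "missing at random" (MAR) assumption of Rubin (1976).

The data cannot confirm this assumption. On a finite sample space, every observed distribution can be produced by some MAR mechanism (Gill, van der Laan and Robins, 1997; see also Molenberghs et al., 2008). The National Research Council (2010) therefore recommended routine sensitivity analysis, and it listed nonmonotone data among the topics needing research.

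For one incomplete variable there is a well developed nonparametric theory. The marginal sensitivity model of Tan (2006) lets the missing value change the odds of response by a factor of at most $\Lambda$. Zhao, Small and Bhattacharya (2019), hereafter ZSB, obtained confidence intervals in this model by bootstrapping the extreme IPW estimates. Dorn and Guo (2023) found the sharp bounds. This theory rests on two facts: a small violation of MAR changes every inverse probability weight by a small factor, and the worst case solves a linear program.

In this paper we ask when these facts survive for general patterns. Suppose the observed data are compatible with missingness completely at random. From the pattern frequencies we build a nonnegative matrix with one nonzero entry for each ordered pair of non-nested patterns. Its spectral radius $\rho$ decides both questions.

1. If $\rho<1$, the first fact holds with an explicit constant, for all distributions of the variables. The second holds for $\Lambda$ near 1, up to an error of order $(\Lambda-1)^2$ in the sensitivity parameter (Theorems 1 and 2).
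2. If $\rho\ge1$, both fail in the worst case for $\Lambda$ arbitrarily close to 1. Some true weights can exceed the fitted ones by any factor, and even a crude approximation of the sharp bounds is NP-hard (Theorems 1 and 3).

Monotone patterns have $\rho=0$. A questionnaire with 21 items, each skipped independently with probability 5%, already has $\rho\ge1$. The instability concerns relative errors for rare events: a mean square bound holds in both regimes (Proposition 1).

Sections 2 and 3 introduce the problem and the model, and Section 4 states the main results. Section 5 treats general MAR fits and the percentile bootstrap. Section 6 discusses related work and limitations, and Section 7 gives examples. The proofs are in the Appendix.

## 2. Nonmonotone Missing Data: Background and Notation

Let $Z=(Z_1,\dots,Z_K)$ be a record with law $P$ on a product of standard Borel spaces. Let $R\subseteq[K]$ be the set of recorded coordinates, so that we observe $(R,Z_R)$. The possible patterns form a family $\mathcal R$ consisting of $[K]$ and a nonempty family $\mathcal R^\circ$ of incomplete patterns. We write $s\parallel t$ if neither of $s,t$ contains the other. Define
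$$e_r(z)=\mathbb P(R=r\mid Z=z),\qquad \bar e_r(z_r)=\mathbb P(R=r\mid Z_r=z_r).$$
MAR states that $e_r=\bar e_r$ for all $r$. We keep the following two assumptions throughout.

**Assumption 1 (Overlap).** $e_{[K]}(Z)>0$ almost surely.

**Assumption 2 (MAR fit).** The law of $(R,Z_R)$ is also generated by some law $P^*$ and some mechanism $\pi=(\pi_r)_{r\in\mathcal R}$. Here $\pi_r>0$ is a function of $z_r$, $\sum_r\pi_r=1$, and $\sigma:=\pi_{[K]}\ge\sigma_0>0$.

Assumption 2 concerns only the observed distribution. It does not say that MAR is true. The law $P^*$ is what a nonparametric MAR analysis estimates, and $1/\sigma$ is its weight for a complete case. We call the fit *constant* if no $\pi_r$ depends on $z$. In that case $\pi_r=\mathbb P(R=r)$, and the data look as if they were missing completely at random.

We write $E_r$ and $E_r^*$ for conditional expectation given $Z_r$ under $P$ and $P^*$. The norm $\|\cdot\|$ is the essential supremum.

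## 3. Sensitivity Model

Let $\mathrm{OR}(p,q)=\{p/(1-p)\}/\{q/(1-q)\}$.

**Definition 1 (Marginal Sensitivity Model).** Fix $\Lambda\ge1$. The model requires that, almost surely,
$$\Lambda^{-1}\le \mathrm{OR}\big(e_r(Z),\bar e_r(Z_r)\big)\le\Lambda\qquad\text{for all }r\in\mathcal R^\circ. \tag{1}$$
The *partially identified region* $\mathcal I(\Lambda)$ is the set of laws $P$ that generate the observed distribution together with some mechanism satisfying (1) and Assumption 1. For a bounded function $\varphi$, the sharp upper bound is
$$U(\Lambda)=\sup\{E_P\varphi(Z):P\in\mathcal I(\Lambda)\}.$$

Lower bounds are obtained by changing the sign of $\varphi$.

**Remark 1.** The case $\Lambda=1$ is MAR. If $Z=(X,Y)$ and only $Y$ can be missing, (1) is exactly the model of Tan and ZSB. There $\bar e_r$ is identified. In general it is not, because $Z_r$ is itself missing under other patterns. Distorting the law of $Z$ through one pattern therefore moves the baseline against which another pattern is measured.

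## 4. The Phase Transition

### 4.1 The Information Operator

For a law $P$, define
$$Mv=\sum_{r\in\mathcal R}\pi_rE_rv .$$
This is the information operator of Robins, Rotnitzky and Zhao (1994), formed here from the fitted mechanism and the true law. With this choice, the error of the MAR analysis satisfies an exact linear equation.

**Proposition 1.** Let $P\in\mathcal I(\Lambda)$. Then $P$ and $P^*$ are equivalent, $u:=dP^*/dP=e_{[K]}/\sigma$, and $\bar e_r=\pi_rE_ru$. Moreover,
$$M(u-1)=f,\qquad f:=\sum_{r\in\mathcal R^\circ}(\bar e_r-e_r),\qquad \|f\|\le\Lambda-1. \tag{2}$$
Consequently $\{E_P(u-1)^2\}^{1/2}\le(\Lambda-1)/\sigma_0$.

In particular $P^*$ is unique, and the bias of any mean is at most $(\Lambda-1)/\sigma_0$ standard deviations under $P$. The function $u$ is also the ratio of the fitted weight to the true weight. The method of ZSB requires a uniform bound on this ratio, as does any guarantee of relative accuracy for all events.

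**Definition 2.** The fit is *$\kappa$-stable* if $\|v\|\le\kappa\|Mv\|$ for every law $P$ and every bounded $v$.

By (2), a $\kappa$-stable fit has $\|u-1\|\le\kappa(\Lambda-1)$.

### 4.2 The Pattern Matrix

Let the fit be constant. For $b\subseteq[K]$ and $t\in\mathcal R^\circ$, put
$$H_b=\sum_{r\supseteq b}\pi_r,\qquad G_t=H_t-\pi_t,\qquad a_t=\frac{\pi_t}{H_tG_t},\qquad d_b=\sum_{r\not\supseteq b}\pi_r(1-\pi_r).$$
Thus $H_b$ is the probability that all variables in $b$ are recorded.

**Definition 3.** The *pattern matrix* is indexed by $\mathcal R^\circ$ and has entries
$$N_{ts}=a_t\,H_{s\cup t}\,1\{s\parallel t\}.$$
Its spectral radius is denoted by $\rho$.

When $\rho<1$, define
$$\kappa(\pi)=\frac1\sigma+\mathbf 1'(I-N)^{-1}a,\qquad S(\pi)=\frac{d_{[K]}}{\sigma}+\mathbf 1'(I-N)^{-1}(a_td_t)_{t\in\mathcal R^\circ}.$$
With $\pi$ fixed, let $\Delta(\Lambda)$ be the supremum of $|P(E)/P^*(E)-1|$ over all sample spaces, all laws $P^*$, all $P\in\mathcal I(\Lambda)$ and all events with $P^*(E)>0$.

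**Theorem 1 (Phase Transition).** Let the fit be constant.

1. If $\rho<1$, the fit is $\kappa(\pi)$-stable, and
$$\lim_{\Lambda\downarrow1}\frac{\Delta(\Lambda)}{\Lambda-1}=S(\pi).$$
2. If $\rho\ge1$, then $\Delta(\Lambda)=\infty$ for every $\Lambda>1$. This remains true if only finitely supported laws are allowed.

The proof splits $u-1$ into components, one for each pattern. The interactions between nested patterns cancel exactly. The entry $N_{ts}$ is the factor by which the component for $s$ feeds the component for $t$, and suitable distributions make all these contributions add up.

### 4.3 Computing the Bounds: Linear Programming and Hardness

The fit need not be constant for the next theorem. Every joint law with overlap that reproduces the observed distribution can be written as
$$\mathbb P(R=r,\,Z\in dz)=\pi_r(z_r)\,q_r(z)\,P^*(dz),\qquad q_r\ge0,\quad q_{[K]}=1,\quad E_r^*q_r=1. \tag{3}$$
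Put $m_r=\sum_{s\ne r}\pi_sq_s/(1-\pi_r)$. The odds ratio in (1) equals $q_r(E_r^*m_r)/m_r$, so the constraints are bilinear in $q$. We linearize them in the manner of McCormick (1976). For $\delta\ge0$, let $\mathcal L(\Lambda,\delta)$ be the set of laws $(\sum_r\pi_rq_r)P^*$ for which $q$ satisfies (3) and, for all $r\in\mathcal R^\circ$,
$$|q_r-1|\le\delta,\qquad \Lambda^{-1}m_r-\delta^2\le q_r+E_r^*m_r-1\le\Lambda m_r+\delta^2. \tag{4}$$

**Theorem 2.** Suppose the fit is $\kappa$-stable and $\kappa(\Lambda-1)\le1/20$. With $\delta=4\kappa(\Lambda-1)$,
$$\mathcal I(\Lambda)\subseteq\mathcal L(\Lambda,\delta)\subseteq\mathcal I\big(\Lambda+64\kappa^2(\Lambda-1)^2\big).$$

If $P^*$ has $n$ support points, maximizing $E_P\varphi$ over $\mathcal L(\Lambda,\delta)$ is a linear program with $O(n|\mathcal R|)$ variables and constraints. So, for rational inputs, a number between $U(\Lambda)$ and $U(\Lambda+64\kappa^2(\Lambda-1)^2)$ can be found in polynomial time. At and above the threshold, a much weaker task is intractable.

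**Theorem 3.** Let the fit $\pi$ be constant and rational, with $\rho\ge1$. There is $\Lambda_0>1$, depending only on $\pi$, such that the following problem is NP-hard for every fixed $\Lambda\in(1,\Lambda_0]$. Given a finite list of records, a rational law $P^*$ on it and a rational function $\varphi$, find a number in $[U(\Lambda),U(\Lambda_0)]$.

For constant fits and $\Lambda$ near 1, the statistical and computational thresholds therefore coincide.

## 5. Extensions

### 5.1 General MAR Fits

**Proposition 2.** A fit is $\kappa$-stable in each of the following cases.

1. It depends only on covariates $X$ recorded in every pattern, $\rho(\pi(x))<1$ for all $x$, and $\kappa=\sup_x\kappa(\pi(x))<\infty$.
2. $\sigma_0>1/2$ and $\kappa=1/(2\sigma_0-1)$.
3. $\pi_r\le\alpha_r\sigma$ for constants $\alpha_r$ with $\varrho:=\sum_{r\in\mathcal R^\circ}\alpha_r/(1+2\alpha_r)<1$, and $\kappa=1/\{\sigma_0(1-\varrho)\}$.

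Case 2 is elementary diagonal dominance. Section 7 shows that $1/2$ cannot be lowered when $K$ is unrestricted. Case 3 covers every fit with at most two incomplete patterns.

### 5.2 The Percentile Bootstrap

Let $A=1\{R=[K]\}$ and $Y=\varphi(Z)$. One could apply the interval of ZSB to i.i.d. copies of $(A,X,AY)$, with an enlarged parameter $\tilde\Lambda$. Their coverage theorem (Section 4.3 of their paper) concerns a logistic model for $A$ given $X$. Under its regularity conditions, it gives asymptotic coverage of $E_PY$ at least $1-\alpha$ whenever the odds of $\mathbb P(A=1\mid X,Y)$ are within a factor $\tilde\Lambda$ of the limiting fitted odds.

**Corollary 1.**

1. Suppose the fit depends only on always recorded covariates $X$, is $\kappa$-stable, and has $\sigma_0\le\sigma(X)\le1-\sigma_0$. Suppose $\xi:=\kappa(\Lambda-1)/\sigma_0<1$. If $\sigma(x)$ is logistic and the regularity conditions of ZSB hold, their interval at $\tilde\Lambda=(1+\xi)/(1-\xi)$ has asymptotic coverage at least $1-\alpha$ under (1).
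2. Suppose the fit is constant and $\rho\ge1$. For any $\Lambda>1$ and any finite $\tilde\Lambda$, there are a law satisfying (1) and a binary $Y$ for which their interval, computed without covariates, has coverage tending to zero.

## 6. Discussion

### 6.1 Related Frameworks of Sensitivity Analysis

Earlier work takes three main forms.

1. Bounded selection odds have been studied mainly with a single response or treatment indicator. Besides the papers cited above, see Dorn, Guo and Kallus (2021) and Ma, Verchand, Gao and Samworth (2026).
2. Global analyses of nonmonotone data typically specify a selection function, often around a baseline other than MAR (Robins, Rotnitzky and Scharfstein, 2000; Vansteelandt, Rotnitzky and Robins, 2007; Sadinle and Reiter, 2017; Tchetgen Tchetgen, Wang and Sun, 2018).
3. Local analyses differentiate an estimate at the MAR model (Copas and Eguchi, 2001; Troxel, Ma and Heitjan, 2004). The constant $S(\pi)$ is a worst-case nonparametric counterpart of such derivatives.

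Estimation under exact nonmonotone MAR is treated by Robins and Gill (1997), Sun and Tchetgen Tchetgen (2018), Chérief-Abdellatif and Näf (2026), and Zou et al. (2026). Morikawa, Kano and Sugasawa (2026) characterize the violations of MAR that leave the complete-data law unchanged. We know of no earlier threshold of the kind in Theorems 1 and 3.

### 6.2 Sources of the Methods

The $L^2$ invertibility of $M$, and its explicit inverse for monotone patterns, are classical (Robins, Rotnitzky and Zhao, 1994; Tsiatis, 2006). Our decomposition reduces to that inverse when $N=0$. When no two incomplete patterns are nested, it resembles the non-backtracking expansion for random walks on free products (Woess, 2000).

The coincidence of a stability threshold on trees with a computational threshold is modelled on the hard-core results of Weitz (2006) and Sly (2010), although we do not use their proofs. The bilinear encoding of MAX-CUT below is borrowed from Alon and Naor (2006).

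### 6.3 Limitations

The exact threshold is proved for constant fits. For general fits, Proposition 2 gives only sufficient conditions. Theorem 2 is a statement about $\Lambda$ near 1, and its constants are crude.

The negative results are worst-case over distributions. By Proposition 1, the set where $u\le1/2$ has probability at most $4(\Lambda-1)^2/\sigma_0^2$. Thus $\rho\ge1$ does not show that a particular study is sensitive. It shows that the pattern frequencies and $\Lambda$ alone give no upper bound on the true weights.

## 7. Numerical Examples

**At most one missing item.** Suppose each of $K$ items is the only missing one with probability $p=(1-\sigma)/K$. Then
$$\rho=\frac{(K-1)p}{\sigma+p},\qquad S=\frac{(1-\sigma)(1-p)}{\sigma(1-\rho)}\quad\text{if }\rho<1 .$$
So $\rho\ge1$ exactly when $\sigma\le(K-2)/(2K-2)$. This is $1/4$ for three items, and it tends to $1/2$. The values for $K=10$ are as follows.

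| Complete cases $\sigma$ | 0.80 | 0.60 | 0.50 | 0.45 | 4/9 |
|---|---|---|---|---|---|
| $\rho$ | 0.22 | 0.56 | 0.82 | 0.98 | 1 |
| $S$ | 0.31 | 1.46 | 5.2 | 58 | $\infty$ |

For comparison, a single incomplete variable has $S=1-\sigma$.

**Independent nonresponse.** Suppose each item is missing independently with probability $p$. For $K=2$, $\rho=p<1$. For $K=3$, grouping patterns by size reduces the nonzero block of $N$ to
$$\begin{pmatrix}2p&p\\ p^2(1-p)/(1+p)&2p^2/(1+p)\end{pmatrix}.$$
Hence $\rho<1$ exactly when $p^3+4p^2<1$, that is, for $p$ below about $0.473$. For general $K$, the patterns with one missing item give $\rho\ge(K-1)p$. This is the questionnaire example of Section 1.

## Appendix A. Proofs

We write $\varepsilon=\Lambda-1$. Condition (1) implies
$$\Lambda^{-1}\le e_r/\bar e_r\le\Lambda,\qquad |e_r-\bar e_r|\le\varepsilon e_r,\qquad |e_r-\bar e_r|\le\varepsilon\,\bar e_r(1-\bar e_r). \tag{5}$$

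### A.1 Proof of Proposition 1

The complete cases give $e_{[K]}\,dP=\sigma\,dP^*$. So the laws are equivalent and $u=e_{[K]}/\sigma\le1/\sigma_0$. The ratio of the two marginal laws of $Z_r$ is $E_ru$, so pattern $r$ gives $\bar e_r=\pi_rE_ru$.

Summing over $r$ gives $Mu=\sum_r\bar e_r$, while $M1=1=\sum_re_r$. This proves the equation in (2), and (5) gives $\|f\|\le\varepsilon$. Finally, with $v=u-1$,
$$\sigma_0E v^2\le\sum_rE\{\pi_r(E_rv)^2\}=E(vMv)\le\varepsilon\,(Ev^2)^{1/2}.\qquad\square$$

### A.2 Proof of Theorem 1: Upper Bounds

**Lemma 1.** Given numbers $(x_s)_{s\in\mathcal R^\circ}$, define
$$y_r=\sum_{s\subsetneq r}x_s-\frac{G_r}{\pi_r}x_r,\qquad r\in\mathcal R^\circ. \tag{6}$$
Then, for every $t\in\mathcal R^\circ$,
$$\sum_{r\in\mathcal R^\circ}\pi_ry_r=-\sigma\sum_sx_s,\qquad H_ty_t+\sum_{r\not\supseteq t}\pi_ry_r=-\frac{x_t+(Nx)_t}{a_t}. \tag{7}$$

*Proof.* Let $\mathcal D\subseteq\mathcal R^\circ$ be closed under passing to smaller patterns. Since $G_s=\sum_{r\supsetneq s}\pi_r$,
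$$\sum_{r\in\mathcal D}\pi_ry_r=-\sum_{s\in\mathcal D}x_s\sum_{r\supsetneq s,\ r\notin\mathcal D}\pi_r .$$
The choice $\mathcal D=\mathcal R^\circ$ gives the first identity. For $\mathcal D=\{r:r\not\supseteq t\}$ the inner sum is $H_{s\cup t}$, so the right side is
$$-H_t\sum_{s\subsetneq t}x_s-\sum_{s\parallel t}H_{s\cup t}x_s .$$
Adding $H_ty_t$ cancels the first sum and contributes $-x_t/a_t$. $\square$

Let $\rho<1$, let $v$ be bounded, and put $f=Mv$. Set $y_r=E_rv$ and solve (6) for $x_r$, starting from the minimal patterns. Each $x_r$ is then a bounded function of $Z_r$. The first identity in (7) gives
$$v=f/\sigma+\sum_sx_s.$$
Since $E_tE_r=E_t$ for $r\supseteq t$, we have $E_tf=E_t(H_ty_t+\sum_{r\not\supseteq t}\pi_ry_r)$. The second identity therefore gives
$$x_t=-a_tE_tf-\sum_sN_{ts}E_tx_s .$$
Hence $\|x_t\|\le a_t\|E_tf\|+\sum_sN_{ts}\|x_s\|$. Iterating this and using $N^j\to0$,
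$$\|v\|\le\frac{\|f\|}{\sigma}+\mathbf 1'(I-N)^{-1}\big(a_t\|E_tf\|\big)_t\le\kappa(\pi)\|f\|. \tag{8}$$
This proves stability.

Now take $v=u-1$. By (2) and (8), $\bar e_r=\pi_r+O(\varepsilon)$, with constants depending only on $\pi$. By (5),
$$|\bar e_r-e_r|\le\varepsilon\pi_r(1-\pi_r)+O(\varepsilon^2).$$
Also $E_t(\bar e_r-e_r)=0$ when $r\supseteq t$. Thus $\|E_tf\|\le\varepsilon d_t+O(\varepsilon^2)$ for every $t\in\mathcal R$, including $t=[K]$. The first inequality in (8) gives $\|u-1\|\le S\varepsilon+O(\varepsilon^2)$. Since $dP/dP^*=1/u$, we obtain $\Delta(\Lambda)\le S\varepsilon+O(\varepsilon^2)$.

### A.3 Proof of Theorem 1: Lower Bounds

In a finite set of records, an *$r$-block* is a class of records with the same $z_r$. Call a family $(P_\eta)$ of laws with full support on this set *degenerating* if, as $\eta\to0$, each block has one record whose conditional probability tends to 1. Let $F_rw$ be that record in the $r$-block of $w$. The operators $M_\eta$ associated with $P_\eta$ converge to
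$$M_0v(w)=\sum_r\pi_rv(F_rw).$$
Each $M_\eta$ is self-adjoint on $L^2(P_\eta)$ with eigenvalues at least $\sigma$. So $\det M_\eta$ is bounded away from zero, and $M_0$ is invertible. Put
$$D(w)=\sum_{r:F_rw\ne w}\pi_r(1-\pi_r).$$

**Lemma 2.** Suppose $|M_0v|\le\vartheta D$. There are functions $v_\eta\to v$, and functions $\omega_r$ depending on $\eta$ with $\limsup_{\eta\to0}\|\omega_r\|\le\vartheta(1-\pi_r)$, that have the following property. If $\tau$ is such that
$$u=1+\tau v_\eta,\qquad e_{[K]}=\sigma u,\qquad e_r=\pi_r(E_ru-\tau\omega_r)\quad(r\in\mathcal R^\circ)$$
are positive, then $e$ is a mechanism, $P^*=uP_\eta$ is a law, and $(P_\eta,e)$ has the same observed distribution as $(P^*,\pi)$. Moreover $\bar e_r=\pi_rE_ru$, and
$$\mathrm{OR}(e_r,\bar e_r)=\frac{1-\tau\omega_r/E_ru}{1+\tau\pi_r\omega_r/(1-\bar e_r)},\qquad 1-\bar e_r\ge\sigma\min u. \tag{9}$$

*Proof.* Put $k_r(w)=(1-\pi_r)M_0v(w)/D(w)$ if $F_rw\ne w$, and $k_r(w)=0$ otherwise. Then $\sum_r\pi_rk_r=M_0v$. Also $k_r\circ F_r=0$, so $E_rk_r\to0$. Define
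$$\omega_r=k_r-E_rk_r,\qquad v_\eta=M_\eta^{-1}\sum_r\pi_r\omega_r .$$
Then $v_\eta\to v$, and the $e_r$ sum to one. Since $E_r\omega_r=0$, we have $Ev_\eta=EM_\eta v_\eta=0$ and $\bar e_r=\pi_rE_ru$. So $P^*$ is a law and the observed distributions agree. Formula (9) follows by substitution and from $1-\bar e_r\ge E_re_{[K]}$. $\square$

The next lemma builds a degenerating family on which $M_0$ acts through $N$. Fix $n\ge2$. A *word* is a sequence $w=(t_1,\dots,t_m)$ of incomplete patterns, with $m\ge0$, such that

- $t_j\parallel t_{j+1}$ for all $j<m$;
- $t_j\not\supseteq t_n\cap\dots\cap t_{j-1}$ whenever $n<j\le m$.

By the second condition there are finitely many words. Denote the empty word by $o$, and regard $[K]$ as its last letter.

**Lemma 3.** The words can be identified with distinct records and given a degenerating family of laws with the following properties.

First, $D(w)=d_t$ if $w$ has length less than $n$ and last letter $t$.

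Second, let $g\in\mathbb R^{\mathcal R^\circ}$, and let $c_1,c_2,\dots$ be numbers with $c_j=0$ for $j\ge n$. There is a function $v$, whose value $v(o)$ may be chosen freely, such that
$$M_0v(o)=\sigma\{v(o)-c_1\mathbf 1'g\},\qquad M_0v(w)=-\frac{c_mg_t+c_{m+1}(Ng)_t}{a_t} \tag{10}$$
for every word $w$ of length $m\ge1$ with last letter $t$.

*Proof.* For $b\subseteq[K]$, let $j_b(w)$ be the largest $j$ with $t_j\not\supseteq b$, or 0 if there is none. Let $w^b$ be the prefix of length $j_b(w)$. Define the $k$th coordinate of the record $w$ to be the symbol $w^{\{k\}}$.

For nonempty $b$, the prefix $w^b$ is the longest of the $w^{\{k\}}$ with $k\in b$, and it determines all of them. So two words agree on $b$ exactly when they have the same $w^b$. This also holds for $b=\varnothing$. Since $w^{[K]}=w$, the records are distinct.

Order the letters linearly so that $s$ precedes $r$ whenever $s\supsetneq r$. Order the words lexicographically, with each word preceding its extensions. Let $P_\eta(w)$ be proportional to $\eta^{-\mathrm{rank}(w)}$. Then $F_rw$ is the last word in the $r$-block of $w$.

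For $r\in\mathcal R^\circ$, this block consists of the words formed from $w^r$ by appending zero or more letters that contain $r$. We claim that
$$F_rw=w^rr\ \text{ if }w^rr\text{ is a word, and otherwise the block is }\{w\}\text{ and }w=w^r. \tag{11}$$
Suppose $w^rs$ is a word for some $s\supseteq r$. If $w^r\neq o$, its last letter does not contain $r$. That letter is also not contained in $r$, since it is incomparable with $s$. The second condition on words passes from $s$ to its subset $r$. So $w^rr$ is a word. When it is a word, it has no extension within the block, and it follows every other member. This proves (11).

Put $x_r(w)=c_{j_r(w)+1}\,g_r$ and define $y_r(w)$ by (6). Both functions are constant on $r$-blocks. For $w\ne o$ with last letter $t$, put $v(w)=y_t(w)$.

Let $w$ have length $m$ and last letter $t$. If $r\supseteq t$, then $F_rw=w$, by (11) when $r$ is incomplete. If $r\not\supseteq t$, we claim that $v(F_rw)=y_r(w)$.

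- If $w^rr$ is a word, then $v(w^rr)=y_r(w^rr)=y_r(w)$.
- Otherwise $w=w^r$, so $r\parallel t$. The word $wr$ can then fail only the second condition. Hence $m\ge n$ and $r\supseteq t_n\cap\dots\cap t_m$. Any $s$ with $x_s(w)\ne0$ has $j_s(w)<n$, so it lies in this intersection and hence in $r\cap t$. As $r\parallel t$, it is a proper subset of both. Therefore $y_r(w)=\sum_sx_s(w)=y_t(w)=v(F_rw)$.

When $m<n$ only the first case occurs, and $w^rr\ne w$ because $r\ne t$. This gives $D(w)=d_t$.

For $w\ne o$ we have shown that $M_0v(w)=H_ty_t(w)+\sum_{r\not\supseteq t}\pi_ry_r(w)$. Also $x_t(w)=c_mg_t$, and $x_s(w)=c_{m+1}g_s$ for $s\parallel t$. The second identity in (7) gives the formula for $M_0v(w)$. The first identity, with $x_s(o)=c_1g_s$, gives the formula for $M_0v(o)$. $\square$

Let $h_j=\max\{(n-j)/(n-1),0\}$, so that $h_1=1$ and $0\le h_j-h_{j+1}\le1/(n-1)$.

**The case $\rho<1$.** Take
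$$g=(I-N)^{-1}(a_td_t)_t,\qquad c_j=(-1)^{j-1}h_j,\qquad v(o)=S.$$
By (10), $M_0v(o)=d_{[K]}$, and $M_0v$ vanishes on words of length at least $n$. On the other words,
$$|M_0v(w)|\le d_t+\frac{g_t}{a_t(n-1)} .$$
If $d_t=0$, then no pattern is incomparable with $t$, so $g_t=0$. Hence Lemma 2 applies with $\vartheta=1+O(1/n)$.

For fixed $n$ and $\eta$, (9) gives
$$\log\mathrm{OR}(e_r,\bar e_r)=-\frac{\tau\omega_r}{1-\pi_r}+O(\tau^2),$$
while $u(o)=1+\tau v_\eta(o)$. Let $\tau\to0$, then $\eta\to0$, then $n\to\infty$. This gives $\liminf_{\Lambda\downarrow1}\Delta(\Lambda)/(\Lambda-1)\ge S$ and completes part 1.

**The case $\rho\ge1$.** By the Perron–Frobenius theorem there is $g\ge0$ with $Ng=\rho g$ and $\mathbf 1'g=1$. Take $c_j=(-\rho)^{1-j}h_j$ and $v(o)=1$. By (10), $M_0v$ vanishes at $o$ and on words of length at least $n$. On the other words,
$$|M_0v(w)|\le\frac{g_t}{a_t(n-1)} .$$
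If $g_t>0$, then $(Ng)_t>0$, so $d_t>0$. Hence Lemma 2 applies with $\vartheta=O(1/n)$.

Fix $\Lambda>1$ and $\theta\in(0,1)$. Choose $\tau$ with $|\tau|\,\|v_\eta\|=1-\theta$, with the sign that makes $\min u=\theta$. Since $v(o)=1$, we have $|\tau|\le2$ for small $\eta$. For $n$ large and then $\eta$ small, the $e_r$ are positive and (9) lies in $[\Lambda^{-1},\Lambda]$. At a record where $u=\theta$, we have $P_\eta/P^*=1/\theta$. As $\theta$ is arbitrary, part 2 follows. $\square$

### A.4 Proof of Theorem 2

Under (3), the odds of $e_r$ are $\pi_rq_r/\{(1-\pi_r)m_r\}$, and the odds of $\bar e_r$ are $\pi_r/\{(1-\pi_r)E_r^*m_r\}$. Their ratio is $q_r(E^*_rm_r)/m_r$, as stated.

The function $m_r$ is an average of the $q_s$. So if $|q_s-1|\le\delta$ for all $s$, then $m_r$ and $E_r^*m_r$ are within $\delta$ of 1, and
$$\big|q_rE_r^*m_r-(q_r+E_r^*m_r-1)\big|=|q_r-1|\,|E_r^*m_r-1|\le\delta^2. \tag{12}$$

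Let $P\in\mathcal I(\Lambda)$ and put $x=\kappa\varepsilon\le1/20$. We have $\kappa\ge1$ because $M1=1$, so $\varepsilon\le x$. Proposition 1 gives $q_r=(e_r/\bar e_r)(E_ru)/u$, and $\|u-1\|\le x$. By (5), both $q_r$ and $1/q_r$ are at most
$$(1+x)^2/(1-x)\le1+4x.$$
Thus $|q_r-1|\le\delta$, and (1) and (12) give (4).

Conversely, suppose (3) and (4) hold. The joint law has the right observed distribution and satisfies overlap. Since $m_r\ge4/5$, (12) places the odds ratio in
$$[\Lambda^{-1}-2.5\delta^2,\ \Lambda+2.5\delta^2].$$
For $\Lambda\le1.05$ and $\delta\le0.2$ we have $(\Lambda+4\delta^2)(\Lambda^{-1}-2.5\delta^2)\ge1$. So (1) holds with parameter $\Lambda+4\delta^2=\Lambda+64\kappa^2\varepsilon^2$. $\square$

### A.5 Proof of Theorem 3

We use the theorem of Håstad (2001) that approximating the size of a maximum cut within any ratio greater than $16/17$ is NP-hard. The unstable laws of Section A.3 serve as switches that can be set to two positions. Further records of small mass read the positions of pairs of switches.

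**Step 1: Minimal patterns.** Join two incomplete patterns when they are incomparable. The matrix $N$ is block diagonal over the connected components of this graph. Choose a component $\mathcal C$ whose block has spectral radius $\rho$. That block is irreducible, so the eigenvector $g$ can be taken positive on $\mathcal C$ and zero elsewhere.

A pattern outside $\mathcal C$ is comparable with every member of $\mathcal C$, and it cannot lie between two incomparable members. By connectedness, it either contains all members or is contained in all members. Call it *low* in the second case.

Let $t_1,\dots,t_p$ now denote the minimal members of $\mathcal C$, and let $C$ be their intersection. We have $p\ge2$, since a unique minimal member would be comparable with all the others. All records below have the same coordinates in $C$.

Until Step 7, assume that there are no low patterns. Then $t_1,\dots,t_p$ are the minimal elements of $\mathcal R$, so
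$$\text{the intersection of two distinct }t_j\text{ contains no pattern.} \tag{13}$$
Define the *value* of an $r$-block $B$ to be $V=P^*(B)/P(B)$. On $B$ we have $\bar e_r=\pi_rV$ and $E_re_{[K]}=\sigma V$. So for incomplete $r$,
$$0\le V\le1/(\sigma+\pi_r). \tag{14}$$

**Step 2: Switches.** Use the construction for $\rho\ge1$ in Section A.3. Its records are constant on $C$. Since $|c_j|\le1$, the norm $\|v\|$ is bounded uniformly in $n$. Since $t_1$ is minimal,
$$v(F_{t_1}o)=-G_{t_1}g_{t_1}/\pi_{t_1},$$
which is nonzero and does not depend on $n$. So there are a rational $\tau$ and a number $\beta>0$, depending only on $\pi$, with $|\tau|\,\|v\|\le1/4$ and $\tau v(F_{t_1}o)\ge2\beta$.

Given $\Lambda>1$, take $n$ large and $\eta$ small. Lemma 2 gives a finite law $P^*$ with a distinguished $t_1$-block and two admissible joint laws.

- In the first, $P=P^*$ and $e=\pi$, and the block has value 1.
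- In the second, (1) holds with parameter $\sqrt\Lambda$, and the block has value at least $1+\beta$.

All inequalities can be arranged with slack. Taking $\eta$ rational and slightly perturbing the functions $k_r$ of Lemma 2 makes $P^*$ rational. We call this fixed object a *switch*. Different copies use disjoint symbols outside $C$. From now on, $\eta$ denotes a new small rational number.

**Step 3: Probes.** Extend the sequence $t_j$ periodically. A *wire* of length $\ell$ from the distinguished block $B$ of a switch is a sequence of records $z_1,\dots,z_\ell$. The record $z_1$ agrees with the records of $B$ on $t_1$, and $z_j$ agrees with $z_{j-1}$ on $t_j$. All other coordinates are new symbols.

A *probe* of type $(k,k')$, with $k,k'\ge1$, joins two different switches. It has three parts:

- a wire of length $\ell=kp$ from the first switch;
- a wire $z'_1,\dots,z'_{\ell'}$ of length $\ell'=k'p+1$ from the second;
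- a final record $z_*$, which agrees with $z_\ell$ on $t_1$, agrees with $z'_{\ell'}$ on $t_2$, and is new elsewhere.

Outside $C$, each coordinate of $z_\ell$ or $z'_{\ell'}$ is a symbol introduced in its own wire. For each coordinate in $(t_1\cap t_2)\setminus C$ we identify these two symbols, so that $z_*$ is well defined.

For $i<j$, the records $z_i$ and $z_j$ agree exactly on $t_{i+1}\cap\dots\cap t_j$. The same holds with $z_*$ regarded as $z_{\ell+1}$, and likewise in the second wire. Records in different wires of the probe agree only within $t_1\cap t_2$. The $j$th record of a wire agrees with records outside the probe only within $t_1\cap\dots\cap t_j$, and $z_*$ agrees with them only on $C$.

By (13), the blocks are therefore as follows. The first record of each wire joins the distinguished block of its switch. Each consecutive pair $\{z_{j-1},z_j\}$, including the pair ending in $z_*$, is a $t_j$-block, and likewise in the second wire. Every other block containing a probe record is a singleton.

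Before normalization, give $z_j$ and $z_j'$ the $P^*$-mass $\eta^j$, and give $z_*$ the mass $\eta^{\ell+\ell'}$.

**Step 4: What a probe computes.** Put $\gamma_j=\pi_{t_j}/(1-\pi_{t_j})$ and $\gamma=\prod_{j=1}^p(-\gamma_j)$. Since $1-\pi_{t_j}>\pi_{t_{j+1}}$, we have $0<|\gamma|<1$. Define
$$\psi_{kk'}(V,V')=\left\{1-\frac{\pi_{t_1}\gamma^k(V-1)-\pi_{t_2}\gamma_1\gamma^{k'}(V'-1)}{1-\pi_{t_1}-\pi_{t_2}}\right\}^{-1}.$$
Choose $k_0$ so that the expression in braces lies in $[1/2,3/2]$ for all $k,k'\ge k_0$ and all $V,V'\in J:=[0,1/\sigma]$. We use only such types.

Let $P\in\mathcal I(1+\varepsilon_0)$, with $\varepsilon_0$ and $\eta$ small. Write $\approx$ for equality up to $O(\varepsilon_0+\eta)$, with constants depending only on $\pi,k,k'$. Let $V_0$ and $V_0'$ be the values of the two distinguished blocks. We claim that
$$P(z_*)/P^*(z_*)\approx\psi_{kk'}(V_0,V_0'). \tag{15}$$

Let $V_j$ be the value of the $t_{j+1}$-block of $z_j$. On a singleton block, $e_r=\pi_ru$. So (5) and $\sum_re_r(z_j)=1$ give
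$$\pi_{t_j}V_{j-1}+\pi_{t_{j+1}}V_j+(1-\pi_{t_j}-\pi_{t_{j+1}})u(z_j)\approx1. \tag{16}$$
The choice of masses gives $V_j\le(1+\eta)u(z_j)$. It also gives $V_j\approx u(z_j)$ whenever $u$ is bounded away from zero at the next record.

Inserting the first of these facts and (14) into (16) shows that $u(z_j)\ge\sigma/2$ at every wire record. Hence
$$V_j-1\approx-\gamma_j(V_{j-1}-1) \tag{17}$$
for $j<\ell$. For $j=\ell$, the first fact and (16) show that the left side of (17) is at most the right side, up to the same error. The same statements hold in the second wire.

At the final record,
$$(1-\pi_{t_1}-\pi_{t_2})\{u(z_*)-1\}\approx-\pi_{t_1}(V_\ell-1)-\pi_{t_2}(V'_{\ell'}-1).$$
The one-sided bounds give $u(z_*)\ge1/\psi_{kk'}-O(\varepsilon_0+\eta)\ge1/4$. So (17) also holds at the ends of both wires, and (15) follows.

The functions $\psi_{kk'}$ with $k,k'\ge k_0$ span a dense subspace of the continuous functions on $J^2$. Indeed, suppose a signed measure $\nu$ annihilates them. The function
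$$(\alpha,\alpha')\mapsto\int\frac{d\nu(V,V')}{1+\alpha(V-1)+\alpha'(V'-1)}$$
is analytic near the origin. It vanishes on a product of two nonzero sequences tending to zero, so it vanishes identically near the origin. Then all moments of $\nu$ vanish, and $\nu=0$. Density follows from the Hahn–Banach theorem.

Let $b(V)=-1$ for $V\le1$ and $b(V)=1$ for $V\ge1+\beta$, with linear interpolation between. Put $\zeta=1/500$. Fix a finite rational combination $\sum\theta_{kk'}\psi_{kk'}$ that is within $\zeta$ of $b(V)b(V')$ on $J^2$. This choice depends only on $\pi$.

**Step 5: The reduction.** Take a graph with $m$ edges, no isolated vertices and maximum cut size $c^*\ge m/2$. Make one switch for each vertex, with total mass equal to its degree. Make one switch for each edge, with total mass 2.

For an edge $ij$, join the switch of $i$ to the switch of $ij$ by one probe of each type in the combination. Do the same for $j$. Normalize the masses to obtain $P^*$. Put $\varphi(z_*)=\theta_{kk'}/P^*(z_*)$ for the probes from $i$, and the negative of this for the probes from $j$. Put $\varphi=0$ elsewhere.

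By (15), there is $\Lambda_0>1$ depending only on $\pi$ such that, for small $\eta$ and all $P\in\mathcal I(\Lambda_0)$,
$$\Big|E_P\varphi-\sum_{ij}b(V^{ij})\{b(V^i)-b(V^j)\}\Big|\le4m\zeta. \tag{18}$$
Here $V^i$ and $V^{ij}$ are the values of the distinguished blocks. The sum is multilinear in numbers from $[-1,1]$, and its maximum over all such numbers is $2c^*$. Thus $U(\Lambda_0)\le2c^*+4m\zeta$.

**Step 6: The matching lower bound.** Choose signs attaining $2c^*$, and give each switch the corresponding joint law from Step 2.

In each probe, start from the values of the distinguished blocks in the isolated switches. Define numbers $V_j$ and $V_j'$ by (17) with equality. Put $\hat u(z_j)=V_j$, $\hat u(z_j')=V_j'$ and $\hat u(z_*)=1/\psi_{kk'}(V_0,V_0')$. Induction from (14) gives $\sigma\le V_j\le1/(\sigma+\pi_{t_{j+1}})$, so all these numbers are positive.

For a probe record $z$, assign to the event $\{R=r,Z=z\}$ the mass

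- $\pi_rVP^*(z)/\hat u(z)$, if $z$ is attached through pattern $r$ to a preceding block whose number is $V$;
- $\pi_rP^*(z)$, otherwise.

These masses sum over $r$ to $P^*(z)/\hat u(z)$. Hence $e_r$ is constant on every two-record block of a probe. At the first record of a wire, $e_{t_1}$ equals the $\bar e_{t_1}$ of the distinguished block. So (1) holds with parameter $\sqrt\Lambda$.

The mass of $\{R=r\}$ in each $r$-block $B$ differs from the required $\pi_rP^*(B)$ by a factor $1+O(\eta)$. The constant may depend on the switch. It does not depend on the graph, because the mass of a switch is proportional to the number of wires attached to it.

Rescale these masses block by block to obtain the required observed distribution. All response probabilities are bounded away from 0 and 1, uniformly in the graph. So the odds ratios and block values change by factors $1+O(\eta)$. For $\eta$ small enough, depending only on $\pi$ and $\Lambda$, we obtain a member of $\mathcal I(\Lambda)$. By (18), $U(\Lambda)\ge2c^*-5m\zeta$.

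The construction takes polynomial time. Any number in $[U(\Lambda),U(\Lambda_0)]$ lies within 1% of $2c^*$, which proves hardness.

**Step 7: Low patterns.** Suppose the low patterns have total probability $\pi_0>0$. Apply the construction to $\pi$ conditioned on the other patterns. The block of $N$ on $\mathcal C$ is unchanged, because $N$ is invariant under rescaling of $\pi$.

In Step 6, let the low patterns occur independently of $Z$. This multiplies every other $e_r$ and $\bar e_r$ by $1-\pi_0$, which moves their odds ratio towards 1.

For Step 5, note that low patterns record only constant coordinates. So they have $\bar e_r=\pi_r$, and $\mathbb P(R\text{ is low}\mid Z)=\pi_0+O(\varepsilon_0)$. Conditioning on $R$ not being low changes $P$ by factors $1+O(\varepsilon_0)$. It gives the observed distribution of the reduced problem, with ratios $e_r/\bar e_r=1+O(\varepsilon_0)$. Step 4 used (1) only through these ratios, so (15) and (18) still hold. $\square$

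### A.6 Proofs for Section 5

*Proof of Proposition 2.* Let $f=Mv$.

In case 1, apply (8) under the conditional law given $X=x$.

In case 2, $|f|\ge\sigma|v|-(1-\sigma)\|v\|$ almost surely. Taking points where $|v|$ approaches $\|v\|$ gives $\|f\|\ge(2\sigma_0-1)\|v\|$.

In case 3, put $y_r=\pi_rE_rv$ for $r\in\mathcal R^\circ$ and $T=\|f\|+\sum_r\|y_r\|$. From $\sigma v=f-\sum_ry_r$ we obtain
$$y_t\{1+E_t(\pi_t/\sigma)\}=E_t\Big\{\frac{\pi_t}{\sigma}\Big(f-\sum_{r\ne t}y_r\Big)\Big\}.$$
Thus $\|y_t\|\le\{\alpha_t/(1+\alpha_t)\}(T-\|y_t\|)$, that is, $\|y_t\|\le\alpha_tT/(1+2\alpha_t)$. Summing gives $T\le\|f\|/(1-\varrho)$, and $\|v\|\le T/\sigma_0$. $\square$

*Proof of Corollary 1.* In part 1, $\mathbb P(A=1\mid X)=\sigma(X)$ and $\mathbb P(A=1\mid Z)=\sigma u$. Both $u$ and $(1-\sigma u)/(1-\sigma)$ lie in $[1-\xi,1+\xi]$. So the odds of $\sigma u$ are within a factor $\tilde\Lambda$ of the odds of $\sigma$. Averaging given $(X,Y)$ preserves these bounds, and the coverage theorem of ZSB applies.

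In part 2, use Theorem 1 to choose an event with $P(E)>\tilde\Lambda^2P^*(E)$, and let $Y=1_E$. Without covariates, any two weights allowed by ZSB have ratio at most $\tilde\Lambda^2$. In every bootstrap sample, their largest estimate is therefore at most $\tilde\Lambda^2$ times the frequency of $E$ among complete cases. That frequency converges in probability to $P^*(E)$. So the upper confidence limit falls below $P(E)$ with probability tending to one. $\square$
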